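\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\e}{{\bf e}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cb}{\bar\chi}
\newcommand{\SLC}{{\rm SLC}}

\begin{document}
\title{An Iteration Bound Logarithmic in $L$ for an Infeasible-Interior-Point Algorithm for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Yamashita proved that their arc-search infeasible-interior-point algorithm stops in $\cO(nL)$ iterations. For the same algorithm and the same assumptions, we prove a bound that is logarithmic in $L$. From the usual starting point it is $\cO((n\sqrt r+\sqrt n\,r^{3/2})\ln(n\cb_AL))$, where $r=\min\{m,n-m\}$ and $\cb_A$ depends only on the $m\times n$ constraint matrix. One additional predictor direction removes $L$ and gives an exact solution. The analysis also removes a factor $\sqrt n$ from the known iteration bound in terms of straight line complexity, and lowers the known bound on the curvature integral of the central path from order $n^{3.5}$ to order $n^2$, with the same logarithmic factor.
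\end{abstract}

{\bf Keywords:} infeasible-interior-point method, arc-search, condition number, linear programming.

\section{Introduction}

Most complexity bounds for interior-point algorithms are a power of the dimension multiplied by $L$, the logarithm of the required reduction of the duality gap and the residuals. For infeasible starting points, Mizuno \cite{mizuno} and Miao \cite{miao} obtained $\cO(nL)$, and Yang and Yamashita \cite{yy} proved this bound for a second-order algorithm that searches along an ellipse. Smaller powers are available for other algorithms. The self-dual embedding \cite{ytm} gives $\cO(\sqrt nL)$, Yang \cite{yang} states the same order for another arc-search method, and Lee and Sidford \cite{ls} replace $n$ by the rank, up to logarithmic factors. All these bounds are linear in $L$.

A second line of work replaces $L$ by a condition number $\cb_A$ of the constraint matrix, or by its infimum $\cb_A^*$ over column scalings. With layered least squares steps, Vavasis and Ye \cite{vy} find an exact solution in $\cO(n^{3.5}\ln(n\cb_A))$ iterations. Dadush, Huiberts, Natura, and V\'egh \cite{dhnv} reduced this to $\cO(n^{2.5}\ln n\,\ln(n\cb_A^*))$; see also \cite{dnv}, which uses $\cO(nm)$ calls to an approximate solver. Allamigeon et al.\ \cite{adlnv} proved the instance-wise bound
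\begin{equation}\label{slcold}
\cO\Bigl(\sqrt n\,\min_{0<\eta\le1}\ln(n/\eta)\sum_{i=1}^n\SLC_\eta(i)\Bigr),
\end{equation}
where $\SLC_\eta(i)$ is the straight line complexity of the $i$th variable. This bound underlies the strongly polynomial algorithms in \cite{dknov24,dknov26}, and it yields $\cO(n^{3/2}r\ln(n\cb_A^*))$, where $r=\min\{m,n-m\}$. The trust-region method of \cite{lmt} was recently shown to be optimal, up to a constant factor, among piecewise linear trajectories in the narrow neighborhood \cite{dmnv}. Some dependence on the data is unavoidable when the central path is followed \cite{abgj}; the strongly polynomial bound announced in \cite{sp} concerns a different algorithm.

The interior-point methods of this second group keep their iterates feasible and use specially designed steps. For an ordinary predictor-corrector method \cite{mty}, the closest result we know is the bound $\cO(n^{3.5}\ln(n\cb_A^*)+\min\{L,n^2\ln L\})$ of Monteiro and Tsuchiya \cite{mt05}, again for feasible iterates. They also bounded the curvature integral of \cite{ssz} by $\cO(n^{3.5}\ln(n\cb_A^*))$ \cite{mt08}.

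We show that the algorithm of \cite{yy}, without modification, stops in
\[
\cO\bigl(n^{3/2}r^{1/2}\ln(n\cb_A^*L)\bigr)
\]
iterations from every starting point allowed in \cite{yy}, and in
\[
\cO\bigl((n\sqrt r+\sqrt n\,r^{3/2})\ln(n\cb_AL)\bigr)
\]
iterations from the usual one. A known preliminary scaling turns $\cb_A$ into $\cb_A^*$ here too. For small $L$, our general bound reduces to $\cO(\sqrt nL)$; the contribution is the behavior for larger $L$. We then add a second predictor, obtained by rounding the first. The resulting algorithm finds an exact solution within the same bounds with $L$ deleted. After the scaling, this improves the bounds in terms of $\cb_A^*$ quoted above by a factor of order at least $\sqrt n$. From a feasible start, this algorithm also satisfies (\ref{slcold}) without the factor $\sqrt n$.

Several ideas are borrowed. Counting iterations by an integral goes back to \cite{ssz}, and reading a partition of the variables from the predictor to \cite{vy,mt05}. Cutting the path into pieces on which $x_i$ or $s_i$ is nearly constant, and the interlacing argument in Lemma \ref{inertia}, come from \cite{adlnv}. Lemma \ref{bands} adapts circuit arguments used for feasible paths \cite{dhnv,dknov24}. The rounded predictor is a simple relative of the steps in \cite{vy,lmt}. The improvement comes from two estimates that we believe are new: an integral bound on the distance of the scaled tangent from $\{0,1\}^n$ (Lemma \ref{energy}), and a rank count of the places where the path can bend (Lemma \ref{rank}).

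Section 2 fixes the notation. Section 3 gives the two algorithms and their step lengths. Section 4 establishes the iteration bounds, and Section 5 concludes.

\section{Problem Descriptions}

We consider the primal-dual pair
\begin{equation}\label{LP}
\min\{c^\T x: Ax=b,\ x\ge0\},\qquad \max\{b^\T y: A^\T y+s=c,\ s\ge0\},
\end{equation}
where $A\in\R^{m\times n}$ has rank $m$, $1\le m<n$, and optimal solutions exist. Put $W=\ker A$ and $r=\min\{m,n-m\}$. We write $x\circ s$ and $x/s$ for the componentwise product and quotient, $\e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. For $x>0$ and an index set $I$, let $\|g\|_x=\|g/x\|$ and $\|g\|_{x,I}=\|(g/x)_I\|$. Arithmetic is exact.

Fix $\theta\in(0,1/(2+\sqrt2)]$. Unless we say otherwise, constants depend only on $\theta$. With $\mu=x^\T s/n$, let
\[
\cN(\theta)=\{(x,s)>0:\ \|x\circ s-\mu\e\|\le\theta\mu\}.
\]
As in \cite{yy}, we assume that for some $\rho\ge1$ and some optimal $(x^*,y^*,s^*)$,
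\begin{equation}\label{init}
(x^0,s^0)\in\cN(\theta),\qquad x^*\le\rho x^0,\qquad s^*\le\rho s^0 .
\end{equation}
The usual choice is $x^0=s^0=\zeta\e$ with $\zeta$ large. The residuals are $r_b^k=Ax^k-b$ and $r_c^k=A^\T y^k+s^k-c$. For a tolerance $\epsilon$, let
\[
L=\max\{1,\ \ln((x^0)^\T s^0/\epsilon),\ \ln(\|r_b^0\|/\epsilon),\ \ln(\|r_c^0\|/\epsilon)\},
\]
with $L=\infty$ if $\epsilon=0$. For $0\le t\le1$, define
\[
\cF(t)=\{(x,s):\ Ax=b+tr_b^0,\ \ s\in c+tr_c^0+W^\perp\}.
\]
Two members of the same $\cF(t)$ differ by an element of $W\times W^\perp$, so their primal and dual differences are orthogonal. The point
\[
(\bar x(t),\bar s(t))=(1-t)(x^*,s^*)+t(x^0,s^0)
\]
lies in $\cF(t)$ and is positive for $t>0$. Hence there is a unique positive $(x(t),s(t))\in\cF(t)$ with $x(t)\circ s(t)=t\mu_0\e$ \cite[Chapter 2]{wright}. By the implicit function theorem it is smooth in $t\in(0,1]$. We call this curve \emph{the path}.

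A basis $B$ has the tableau $T=A_B^{-1}A$, whose rows we index by $B$. Let
\[
\cb_A=\max_B\|A_B^{-1}A\|,\qquad \cb_A^*=\inf_D\cb_{AD},
\]
where $D$ ranges over positive diagonal matrices. We use three known facts.
\begin{itemize}
\item[(F1)] $\cb_A$ depends only on $W$, and is unchanged if $W$ is replaced by $W^\perp$ \cite[Proposition 2.1]{dhnv}.
\item[(F2)] Every $h\in W^\perp$ is a sum of at most $n$ vectors of minimal support in $W^\perp$ whose nonzero entries have the same signs as those of $h$ \cite[Lemma 2.1]{dnv}. Such a vector, divided by any of its nonzero entries, is a row of a tableau. So its nonzero entries differ in magnitude by a factor at most $\cb_A$.
\item[(F3)] A matrix $D$ with $\cb_{AD}\le n(\cb_A^*)^3$ can be computed in $\cO(m^2n^2+n^3)$ operations \cite[Theorem 2.5]{dhnv}.
\end{itemize}

\section{Infeasible predictor-corrector algorithms}

At a positive point $(x,s)\in\cF(t)$, define two directions by
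\begin{align}
A\dot x&=tr_b^0,& A^\T\dot y+\dot s&=tr_c^0,& s\circ\dot x+x\circ\dot s&=x\circ s,\label{first}\\
A\ddot x&=0,& A^\T\ddot y+\ddot s&=0,& s\circ\ddot x+x\circ\ddot s&=-2\dot x\circ\dot s.\label{second}
\end{align}
Put $u=\dot x/x$ and $v=\dot s/s$, so that $u+v=\e$. Our analysis is based on
\[
\delta(x,s)={\rm dist}(u,\{0,1\}^n)=\Bigl(\sum_i\min\{u_i^2,v_i^2\}\Bigr)^{1/2}.
\]
Since $u+v=\e$, we have
\begin{equation}\label{uv}
\|u\|_\infty,\|v\|_\infty\le1+\delta,\qquad \|u\circ v\|\le\delta(1+\delta).
\end{equation}
On the path we write $u(t),v(t),\delta(t)$. There $\dot x=tx'(t)$ and $\ddot x=t^2x''(t)$, and similarly for $s$.

The first algorithm is that of \cite{yy}, written with $\sigma=\sin(\alpha)$. As in the analysis there, the step is the longest admissible one.

\begin{algorithm}\label{alg1}
Data: $A,b,c,\theta,\epsilon$, and a point satisfying (\ref{init}).\\
{\bf for} $k=0,1,\ldots$
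\begin{itemize}
\item[] Step 1: Stop if $\max\{\mu_k,\|r_b^k\|,\|r_c^k\|\}\le\epsilon$.
\item[] Step 2: Solve (\ref{first}) and (\ref{second}) at $(x^k,s^k)$, with $t=t_k:=\mu_k/\mu_0$.
\item[] Step 3: Let $x[\sigma]=x^k-\sigma\dot x+(1-\sqrt{1-\sigma^2})\ddot x$, and define $y[\sigma],s[\sigma]$ likewise. Take the largest $\sigma_k\le1$ such that, for all $\sigma\in[0,\sigma_k]$,
\begin{equation}\label{adm}
\|x[\sigma]\circ s[\sigma]-(1-\sigma)\mu_k\e\|\le2\theta(1-\sigma)\mu_k .
\end{equation}
\item[] Step 4: Put $(x,y,s)=(x[\sigma_k],y[\sigma_k],s[\sigma_k])$. If $\sigma_k=1$, return this point. Otherwise obtain the next iterate by adding to it the solution of
\[
A\Delta x=0,\quad A^\T\Delta y+\Delta s=0,\quad s\circ\Delta x+x\circ\Delta s=(1-\sigma_k)\mu_k\e-x\circ s .
\]
\end{itemize}
{\bf end (for)}
\end{algorithm}

\begin{algorithm}\label{alg2}
Run Algorithm \ref{alg1}, allowing $\epsilon=0$, with the following step inserted before Step 4.
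\begin{itemize}
\item[] Step 3$'$: Let $z\in\{0,1\}^n$ be nearest to $u$. Find a basis $B$ whose tableau satisfies $|T_{ij}|x_j^k\le2x_i^k$ for all $i\in B$ and all $j$. Solve
\begin{align*}
A\check x&=r_b^k,& \check x_j&=z_jx_j^k\quad(j\notin B),\\
A^\T\check y+\check s&=r_c^k,& \check s_i&=(1-z_i)s_i^k\quad(i\in B).
\end{align*}
If the line $(x^k,y^k,s^k)-\sigma(\check x,\check y,\check s)$ allows a larger $\sigma_k$ in (\ref{adm}) than the arc, use it in place of the arc.
\end{itemize}
\end{algorithm}

Such a basis is easy to find (compare \cite{knuth}). QR factorization of $A\,{\rm diag}(x^k)$ with column pivoting gives a basis whose determinant is within a factor $m!$ of the largest in absolute value. A pivot on a violating entry at least doubles this determinant, so $\cO(m\ln m)$ pivots suffice. Neither algorithm needs an estimate of $\cb_A$.

\begin{lemma}\label{well}
In both algorithms, $(x^k,s^k)\in\cF(t_k)\cap\cN(\theta)$, $(r_b^k,r_c^k)=t_k(r_b^0,r_c^0)$, and $t_{k+1}=(1-\sigma_k)t_k$. If $\sigma_k=1$, the returned point is optimal; we then put $t_{k+1}=0$.
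\end{lemma}
\begin{proof}
We recall the argument of \cite[Section 3]{yy}. Both predictors multiply the residuals by $1-\sigma$, and the corrector leaves them unchanged. As $2\theta<1$, (\ref{adm}) keeps all products positive for $\sigma<1$, so the variables stay positive by continuity. At $\sigma=1$ it gives complementarity.

Let $\mu=(1-\sigma_k)\mu_k>0$. Since $\Delta x^\T\Delta s=0$, we have $\mu_{k+1}=\mu$. Orthogonal vectors satisfy $\|f\circ g\|\le2^{-3/2}\|f+g\|^2$ \cite[Lemma 5.3]{wright}, which gives
\[
\|\Delta x\circ\Delta s\|\le2^{-3/2}\frac{(2\theta\mu)^2}{(1-2\theta)\mu}\le\theta\mu .
\]
After a fraction $\beta$ of the corrector, the vector of products is within $(2(1-\beta)+\beta^2)\theta\mu<\mu$ of $\mu\e$. So positivity is preserved, and the new point is in $\cN(\theta)$.
\end{proof}

In particular, the algorithms stop once $t_k\le e^{-L}$. Next we compare an iterate with the path.

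\begin{lemma}\label{close}
Let $(x,s)\in\cF(t)\cap\cN(\theta)$ have $\mu=t\mu_0$. Then all entries of $x/x(t)$ and $s/s(t)$ lie in $[1/7,3]$, and $1+\delta(x,s)\le19(1+\delta(t))$.
\end{lemma}
\begin{proof}
Let $f=x/x(t)$, $g=s/s(t)$, and $w=f\circ g$, so that $\|w-\e\|\le\theta$. The relation $(f-\e)^\T(g-\e)=0$ can be written as $\|\sqrt f-\sqrt g\|=\|\sqrt w-\e\|$, and this is at most $\theta$. Since $w_i^{1/4}$ lies between $\sqrt{f_i}$ and $\sqrt{g_i}$, both $\|\sqrt f-\e\|$ and $\|\sqrt g-\e\|$ are at most $2\theta<0.6$. This proves the first claim and shows $\|f-\e\|,\|g-\e\|\le2$.

Let $a=u-u(t)=v(t)-v$. The vectors $\dot x-tx'(t)\in W$ and $\dot s-ts'(t)\in W^\perp$ are orthogonal, that is,
\[
\bigl(f\circ a+(f-\e)\circ u(t)\bigr)^\T\bigl(-g\circ a+(g-\e)\circ v(t)\bigr)=0 .
\]
By (\ref{uv}), $(1-\theta)\|a\|^2\le12(1+\delta(t))\|a\|+4(1+\delta(t))^2$. Hence $\|a\|\le18(1+\delta(t))$, and the second claim follows.
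\end{proof}

\begin{lemma}\label{step}
Let $\delta_k=\delta(x^k,s^k)$. Then $\sigma_k\ge\theta/(76(1+\delta(t_k)))$. If $\delta_k\le1$, then also $t_{k+1}\le81\delta_kt_k/\theta$.
\end{lemma}
\begin{proof}
It suffices to consider the arc. Let $h=\|u\circ v\|$, $f=\ddot x/x^k$, $g=\ddot s/s^k$, and $w=x^k\circ s^k/\mu_k$. By (\ref{second}), $f+g=-2u\circ v$ and $\sum_iw_if_ig_i=0$. Therefore $\|f\|,\|g\|\le2h\sqrt{(1+\theta)/(1-\theta)}\le3h$. With $\beta=1-\sqrt{1-\sigma^2}\le\sigma^2$, expansion gives
\[
x[\sigma]\circ s[\sigma]-(1-\sigma)x^k\circ s^k=\beta^2(\ddot x\circ\ddot s-\dot x\circ\dot s)-\sigma\beta(\ddot x\circ\dot s+\dot x\circ\ddot s).
\]
So (\ref{adm}) holds whenever
\[
1.3\bigl((9h^2+h)\sigma^4+6h(1+\delta_k)\sigma^3\bigr)\le\theta(1-\sigma).
\]
If $\sigma(1+\delta_k)\le\theta/4$, then by (\ref{uv}) the left side is at most $21(\theta/4)^3\le\theta/2$, and the inequality holds. Lemma \ref{close} now gives the first claim. If $\delta_k\le1$, then $h\le2\delta_k$, and the left side is at most $81\delta_k$ for all $\sigma\le1$. This gives the second.
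\end{proof}

\section{Polynomiality}

Scaling the columns of $A$, or multiplying $(c,y,s)$ by a positive number, does not affect the sequence $t_k$. We therefore assume $\mu_0=1$, keep the original value of $L$, and count the iterations with $t_k>e^{-L}$.

Let $\Gamma\ge n\rho$ be a number to be chosen later, and let $\lambda=\ln\Gamma$. We write $f\lesssim g$ if $f\le\Gamma^Cg$ for a constant $C$, componentwise for vectors. We write $f\approx g$ if $f\lesssim g\lesssim f$. Thus constants and powers of $n$ and $\rho$ are absorbed. A positive function is \emph{steady} on an interval if $f(t)\approx f(t')$ for all $t,t'$ in it.

\begin{lemma}\label{mono}
For $0<t'\le t\le1$,
\[
x^*+tx^0\lesssim x(t)\lesssim x^0,\qquad x(t')\lesssim x(t)\lesssim(t/t')\,x(t'),
\]
and the same relations hold for $s$.
\end{lemma}
\begin{proof}
For nonnegative $(x,s)\in\cF(t)$, orthogonality gives
\begin{equation}\label{sum}
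\sum_i\Bigl(\frac{x_i}{x_i(t)}+\frac{s_i}{s_i(t)}\Bigr)=n+\frac{x^\T s}{t}.
\end{equation}
By (\ref{init}) and $x^*\circ s^*=0$, we have $\bar x(t)^\T\bar s(t)\le\rho nt$. So $\bar x(t)\lesssim x(t)$ and $\bar s(t)\lesssim s(t)$. As $\bar x(t)\ge tx^0$ and $\bar x(t)\ge x^*/\rho$, we get $x^*+tx^0\lesssim x(t)$, and likewise for $s$. Then $x_i(t)=t/s_i(t)\lesssim1/s_i^0\approx x_i^0$, and likewise for $s$.

If $t\ge1/2$, then $x(t')\lesssim x^0\lesssim x(t)$. Otherwise let $\beta=(t-t')/(1-t')\le t$. The point $(x,s)=(1-\beta)(x(t'),s(t'))+\beta(x^0,s^0)$ lies in $\cF(t)$, and $x^\T s\lesssim t$ by the bounds just proved. So (\ref{sum}) gives $x(t')\lesssim x(t)$. In the same way $s(t')\lesssim s(t)$. The remaining relations follow from $x_i(t)s_i(t)=t$.
\end{proof}

A \emph{cut of size $Q$} consists, for each $i$, of a division of $(0,1]$ into intervals, called pieces, on each of which $x_i(t)$ or $s_i(t)$ is steady. Here $Q\ge n$ bounds the total number of pieces over all $i$. The next lemma charges each piece only $\cO(\lambda)$, however long it is.

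\begin{lemma}\label{energy}
The function $1/(1+\delta(t))$ is $1$-Lipschitz in $\ln t$. If there is a cut of size $Q$, then for every $\ell>0$,
\begin{equation}\label{en}
\int_{e^{-\ell}}^1\delta(t)^2\,\frac{dt}t=\cO\bigl(\rho n+\min\{n\ell,Q\lambda\}\bigr).
\end{equation}
If $r_b^0=0$ and $r_c^0=0$, the term $\rho n$ can be omitted.
\end{lemma}
\begin{proof}
On the path, $f=t^2x''/x$ and $g=t^2s''/s$ are orthogonal, and $f+g=-2u\circ v$. Differentiating $u=tx'/x$ gives $tu'=u\circ v+f=(f-g)/2$. Hence $\|tu'\|=\|u\circ v\|\le(1+\delta)^2$. As $\delta$ is a $1$-Lipschitz function of $u$, the first claim follows.

Let $\Phi(t)=((s^*)^\T x(t)+(x^*)^\T s(t))/t\ge0$. Both $(x^*,s^*)$ and
\[
(x-tx',\,s-ts')=(x\circ v,\,s\circ u)
\]
belong to $\cF(0)$. Orthogonality of their differences gives
\[
t\,u^\T v=(s^*)^\T(x-tx')+(x^*)^\T(s-ts')=-t^2\Phi'(t).
\]
By (\ref{init}), and by (\ref{sum}) applied to $(x^0,s^0)$ at $t=1$, we have $\Phi(1)\le2\rho n$. Thus
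\begin{equation}\label{cross}
-\int_{e^{-\ell}}^1u^\T v\,\frac{dt}t=\Phi(1)-\Phi(e^{-\ell})\le2\rho n .
\end{equation}
For a feasible start, $u^\T v=0$ by (\ref{first}).

On a piece where $x_i$ is steady, we use
\[
\min\{u_i^2,v_i^2\}\le u_i^2=u_i-u_iv_i .
\]
The integral of $u_i\,dt/t$ over any subinterval of the piece is an increment of $\ln x_i$, so it is $\cO(\lambda)$. On the other pieces we use $v_i^2=v_i-u_iv_i$ and $\ln s_i$. The term $-u_iv_i$ is the same in both cases. Summing over all pieces and applying (\ref{cross}) gives $2\rho n+\cO(Q\lambda)$. Using instead $\min\{u_i^2,v_i^2\}\le\frac12-u_iv_i$ gives $2\rho n+n\ell/2$.
\end{proof}

We next describe where long steps are possible. An interval $[t_-,t_+]\subset(0,1]$ is \emph{straight} if the indices can be partitioned into $H$ and $V$ as follows.
\begin{itemize}
\item[(S1)] On the interval, $x_i$ is steady for $i\in H$, and $s_i$ is steady for $i\in V$.
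\item[(S2)] For every $t\in[t_-,t_+]$ and $g\in W$ there is $g^V\in W$ such that, with $x=x(t)$,
\[
\|g-g^V\|_{x,V}\lesssim\frac{t_-}t\|g\|_x,\qquad \|g^V\|_{x,H}\lesssim\frac t{t_+}\|g\|_{x,V}.
\]
The same holds with $(W,x,H,V)$ replaced by $(W^\perp,s,V,H)$.
\end{itemize}
A \emph{break set} is a finite set $\cE\subset(0,1]$, containing $1$, such that every closed interval in $(0,1]\setminus\cE$ is straight. Given $\cE$, let $d(t)=\min_{\tau\in\cE}|\ln(t/\tau)|$, and let $t^\downarrow$ be the largest element of $\cE\cup\{0\}$ below $t$.

\begin{lemma}\label{far}
There is $R$ with $\lambda\le R=\cO(\lambda)$ such that:
\begin{itemize}
\item[(i)] if $d(t)>R$, then $\delta(t)\le e^{-d(t)/2}$;
\item[(ii)] if $d(t_k)>R$, then $t_{k+1}\le e^{-d(t_k)/2}t_k$ in both algorithms;
\item[(iii)] if $d(t_k)>R$, then $t_{k+1}\le e^Rt_k^\downarrow$ in Algorithm \ref{alg2}.
\end{itemize}
\end{lemma}
\begin{proof}
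Let $(x,s)$ be the path point or an iterate with parameter $t$. Let $[t_-,t_+]\ni t$ be straight, and suppose $\gamma:=t/t_++t_-/t\le\Gamma^{-C_0}$ for a large constant $C_0$. By Lemma \ref{close}, (S2) also holds in the norms of $(x,s)$. Put
\[
x^{\rm e}=\frac{t_+x(t_-)-t_-x(t_+)}{t_+-t_-},\qquad s^{\rm d}=t\,\frac{s(t_+)-s(t_-)}{t_+-t_-}.
\]
Then $Ax^{\rm e}=b$ and $s^{\rm d}\in tr_c^0+W^\perp$. Lemma \ref{mono} gives $|x^{\rm e}|\lesssim x(t_-)$ and $|s^{\rm d}|\lesssim(t/t_+)s(t_+)$. With Lemma \ref{mono} and (S1), this implies
\begin{equation}\label{sec}
\|x^{\rm e}\|_x,\ \|s^{\rm d}\|_s\lesssim1,\qquad \|x^{\rm e}\|_{x,V}\lesssim t_-/t,\qquad \|s^{\rm d}\|_{s,V}\lesssim t/t_+ .
\end{equation}

Let $g=x\circ v-x^{\rm e}\in W$ and $h=s\circ v-s^{\rm d}\in W^\perp$. From $g^\T h=0$ and $x\circ s\approx t\e$ we get $\|v\|^2\lesssim\|v\|+1$. So $\|v\|,\|g\|_x,\|h\|_s\lesssim1$. By (S2) and (\ref{sec}), the restrictions of $g^V/x$ and $h/s$ to $V$ both differ from $v_V$ by vectors of norm $\lesssim\gamma$. Also $\|g^V\|_{x,H}\lesssim\gamma(\|v_V\|+\gamma)$. Hence $(g^V)^\T h=0$ yields
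\[
\|v_V\|^2\lesssim\gamma\|v_V\|+\gamma^2 .
\]
Together with the symmetric argument, this proves
\begin{equation}\label{small}
\|v_V\|,\ \|u_H\|\lesssim\gamma,\qquad\hbox{and so}\qquad \delta(x,s)\lesssim\gamma .
\end{equation}

Now consider Step 3$'$. For large $C_0$, (\ref{small}) shows that $z$ is the indicator vector of $V$. Let $N$ be the complement of the chosen basis. The condition on its tableau gives
\begin{equation}\label{lift}
\|f\|_x\lesssim\|f\|_{x,N}\quad(f\in W),\qquad \|f\|_s\lesssim\|f\|_{s,B}\quad(f\in W^\perp).
\end{equation}
Applying this to $\check x-\dot x\in W$, we obtain $\|\check x/x-z\|\lesssim\gamma$.

On $V$ we need a sharper estimate. Take now $g=x-\check x-x^{\rm e}\in W$. Then $\|g\|_x\lesssim1$, and $g=-x^{\rm e}$ on $V\cap N$. By (S2), (\ref{lift}), and (\ref{sec}),
\[
\|g\|_{x,V}\lesssim\frac{t_-}t+\|g^V\|_{x,V\cap N}+\|g^V\|_{x,H\cap N}\lesssim\frac{t_-}t+\gamma\|g\|_{x,V}.
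\]
For large $C_0$ the last term is absorbed by the left side. With (\ref{sec}) and the symmetric argument, we have shown
\[
\|\check x\|_{x,H},\ \|\check s\|_{s,V}\lesssim\gamma,\qquad \|x-\check x\|_{x,V},\ \|s-\check s\|_{s,H}\lesssim t_-/t .
\]
Multiplying out, separately on $H$ and $V$, gives for $0\le\sigma\le1$
\[
\|(x-\sigma\check x)\circ(s-\sigma\check s)-(1-\sigma)x\circ s\|\lesssim\gamma(1-\sigma)t+t_- .
\]
For large $C_0$ and a suitable constant $C$, the left side is at most $\theta(1-\sigma)t$ whenever $(1-\sigma)t\ge\Gamma^Ct_-$. Then (\ref{adm}) holds. Hence $t_{k+1}\lesssim t_-$ in Algorithm \ref{alg2}.

Finally, let $t_-$ and $t_+$ tend to the neighbors of $t$ in $\cE\cup\{0\}$. The limit of $\gamma$ is at most $2e^{-d(t)}$. If $R$ is a large multiple of $\lambda$, then (\ref{small}) gives (i), (\ref{small}) and Lemma \ref{step} give (ii), and the last estimate gives (iii).
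\end{proof}

These estimates combine into an iteration count.

\begin{lemma}\label{count}
Suppose there are a cut of size $Q$ and a break set with at most $J=\cO(Q)$ points. Let
\[
E=\rho n+\min\{nL,Q\lambda\},\qquad \omega=\min\{L,J\lambda\}.
\]
Algorithm \ref{alg1} stops in $\cO(\sqrt{E\omega}+J\ln(1+L/(J\lambda)))$ iterations if $\epsilon>0$. Algorithm \ref{alg2} stops in $\cO(\sqrt{E\omega})$ iterations if $\epsilon\ge0$. For a feasible start, $\rho n$ can be omitted from $E$.
\end{lemma}
\begin{proof}
First consider iterations with $d(t_k)\le R$. Let $c_0=\theta/76$ and $h_k=c_0/(1+\delta(t_k))\le1$. By Lemma \ref{step}, the intervals $(e^{-h_k}t_k,t_k]$ are disjoint. On each of them $1+\delta(t)\ge(1+\delta(t_k))/2$ by Lemma \ref{energy}, so each contributes at least $c_0/2$ to $\int(1+\delta)\,dt/t$. They all lie in
\[
\Omega=\{t\ge e^{-L-1}:\ d(t)\le R+1\}\subset(0,1],
\]
which has measure $\cO(\omega)$ with respect to $dt/t$. The Cauchy--Schwarz inequality, (\ref{en}), and $\omega=\cO(\min\{nL,Q\lambda\})$ give
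\begin{equation}\label{near}
\int_\Omega(1+\delta)\,\frac{dt}t=\cO(\omega+\sqrt{E\omega})=\cO(\sqrt{E\omega}).
\end{equation}
This bounds the number of these iterations.

Now consider iterations with $d(t_k)>R$. Take a component of $(0,1]\setminus\cE$, and let $\ell$ be the logarithmic length of its part above $e^{-L}$. For such iterations in this component, $R<d(t_k)\le\ell$. If $t_k$ is logarithmically nearer to the upper end, Lemma \ref{far}(ii) multiplies the distance from that end by at least $3/2$. Otherwise the distance from the lower end is at least halved, or the component is left. So there are $\cO(\ln(1+\ell/R))$ such iterations in the component. There are at most $J$ components, and their lengths $\ell$ sum to $L$. Concavity gives the total $\cO(J\ln(1+L/(J\lambda)))$.

In Algorithm \ref{alg2}, Lemma \ref{far}(iii) permits at most one such iteration in each component, including the one adjacent to $0$. By (ii) there are also at most $\cO(L)$ of them. Their number is thus $\cO(\omega)$.
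\end{proof}

It remains to construct cuts and break sets. In the next two lemmas, $\Gamma=n\rho\cb_A$, the vector $x^0$ has $p$ distinct entries, and $q=r+p$.

We begin with two reductions. Since $(1+\theta)/(1-\theta)<2$, the entries of $s^0$, like those of $x^0$, are covered by $p$ intervals of the form $[\xi/2,\xi]$. Only this property of $p$ is used. Cuts and break sets are symmetric in $(x,W)$ and $(s,W^\perp)$, so by (F1) we may assume $m=r$.

Next, replace $x^*$ by a vertex of
\[
\{x:\ Ax=b,\ 0\le x\le\rho x^0,\ x_i=0\hbox{ whenever }x_i^*=0\}.
\]
It is optimal and satisfies (\ref{init}), and at most $m$ of its entries differ from both $0$ and $\rho x_i^0$. Hence there is a set $\Xi$ of at most $m+2p$ positive numbers such that each nonzero entry of $x^*$ or $x^0$ lies in $[\xi/2,\xi]$ for some $\xi\in\Xi$.

For $G>1$, call the numbers $\xi/G$ and $G\xi$, for $\xi\in\Xi$, \emph{thresholds}. They divide $(0,\infty)$ into $\cO(q)$ \emph{bands}, each open on the left. A band is \emph{short} if it lies in some $(\xi/G,G\xi]$, and is a \emph{gap} otherwise. Let
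\[
\hat x_i(t)=\sup_{0<t'\le t}x_i(t').
\]
This function is nondecreasing, and $\hat x_i(t)\approx x_i(t)$ by Lemma \ref{mono}.

\begin{lemma}\label{bands}
Let $G$ be a sufficiently large constant power of $\Gamma$. While $\hat x_i$ stays in one short band, $x_i$ is steady. While it stays in one gap, $s_i$ is steady. Consequently there is a cut of size $\cO(nq)$.
\end{lemma}
\begin{proof}
The claim for short bands is immediate. Let $t'\le t$, with $\hat x_i(t')$ and $\hat x_i(t)$ in the same gap. By Lemma \ref{mono}, we need only show $s_i(t)\lesssim s_i(t')$. The exponents hidden in $\lesssim$ below do not depend on $G$.

Each $\xi\in\Xi$ satisfies $\xi\ge G\hat x_i(t)$ or $\xi<\hat x_i(t')/G$. For large $G$, every entry $a$ of $x^*$ or $x^0$ therefore satisfies
\begin{equation}\label{gap}
a\lesssim x_i(t)\quad\Longrightarrow\quad a\lesssim x_i(t')/G .
\end{equation}
Put $M=x_i(t')/G+t'/s_i(t)$. We claim that for every index $j$,
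\begin{align}
s_i(t)\lesssim\bar s_j(t)&\quad\Longrightarrow\quad x_j(t')\lesssim M,\label{neg}\\
s_i(t)\lesssim s_j(t)&\quad\Longrightarrow\quad \bar x_j(t')\lesssim M.\label{pos}
\end{align}
In (\ref{neg}), either $s_i(t)\lesssim s_j^*$ or $s_i(t)\lesssim ts_j^0$. In the first case $s_i(t)\lesssim s_j(t')$, so $x_j(t')\lesssim t'/s_i(t)$. In the second, $x_j^0\lesssim x_i(t)$, so $x_j(t')\lesssim x_j^0\lesssim M$ by (\ref{gap}). In (\ref{pos}), we have $x_j^*+tx_j^0\lesssim x_j(t)\lesssim x_i(t)$. Hence $x_j^*\lesssim M$ by (\ref{gap}), and $t'x_j^0\lesssim t'/s_i(t)$. This proves the claim.

If $s_i(t)\le2\bar s_i(t)$, then (\ref{neg}) gives $x_i(t')\lesssim M$. Otherwise apply (F2) to $s(t)-\bar s(t)$, and choose a summand $h$ with $h_i\ge s_i(t)/(2n)$. It satisfies $-\bar s(t)\le h\le s(t)$, and $|h_j|\approx s_i(t)$ on its support. Since $h^\T x(t')=h^\T\bar x(t')$,
\[
h_ix_i(t')\le\sum_{h_j>0}h_j\bar x_j(t')+\sum_{h_j<0}|h_j|x_j(t').
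\]
By (\ref{pos}) and (\ref{neg}), again $x_i(t')\lesssim M$. For large $G$ the first term of $M$ is absorbed. This leaves $x_i(t')\lesssim t'/s_i(t)$, which is $s_i(t)\lesssim s_i(t')$.

As $\hat x_i$ is monotone, the preimages of the bands are intervals. They form the cut.
\end{proof}

Although this cut has $\cO(nq)$ pieces, a much smaller break set suffices when $r$ is small.

\begin{lemma}\label{rank}
There is a break set with $\cO(n+qr)$ points.
\end{lemma}
\begin{proof}
For each threshold $a$, the subspace $U_a(t)={\rm span}\{A_j:\hat x_j(t)>a\}$ of $\R^m$ grows with $t$. So it changes at no more than $m$ points. Put these $\cO(qr)$ points, and $1$, into $\cE$. For each $j$, also include $\sup S_j$ and $\inf S_j'$, where
\[
S_j=\{t:s_j(t)\le4s_j^*\},\qquad S_j'=\{t:s_j(t)\le4ts_j^0\},
\]
whenever the set is nonempty and the number is positive. Let $I=[t_-,t_+]$ avoid $\cE$. Below, $t$ ranges over $I$.

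Scan the columns in decreasing order of $\hat x_j(t_-)$, keeping each one that is independent of those already kept. This gives a basis $B$ whose tableau satisfies $\hat x_j(t_-)\le\hat x_i(t_-)$ whenever $T_{ij}\ne0$. Since $U_a$ is constant on $I$, it is spanned by the basic columns with $\hat x_i(t_-)>a$. Thus
\begin{equation}\label{flag}
T_{ij}\ne0\ \hbox{ and }\ \hat x_i(t_-)\le a\quad\Longrightarrow\quad\hat x_j(t)\le a .
\end{equation}
Taking $j=i$ shows that each basic $\hat x_i$ stays in one band. Put $i\in B$ into $H$ if this band is short, and into $V$ otherwise. By Lemma \ref{bands}, (S1) holds on $B$.

Let $i\in B$. Suppose that $T_{ij}\ne0$, or that $j\in B$ and $\hat x_j(t_-)\le\hat x_i(t_-)$. We claim
\begin{equation}\label{order}
x_j(t)\lesssim x_i(t),\qquad\hbox{equivalently}\qquad s_i(t)\lesssim s_j(t).
\end{equation}
If $i\in V$, then $x_j(t)\lesssim(t/t_-)x_j(t_-)\lesssim(t/t_-)x_i(t_-)\approx x_i(t)$. If $i\in H$, let $a\approx x_i(t)$ be the upper end of its band. Then $\hat x_j(t)\le a$, by (\ref{flag}) or because the basic index $j$ stays in its own band. This proves (\ref{order}).

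Now let $j\notin B$. There are three cases.
\begin{itemize}
\item If $I$ meets $S_j$, then $S_j$ has a point above $t_+$. By Lemma \ref{mono}, $s_j(t)\approx s_j^*$. Put $j$ into $V$.
\item Otherwise, if $I$ meets $S_j'$, then $S_j'$ has a point below $t_-$. By Lemma \ref{mono}, $x_j(t)\approx x_j^0$. Put $j$ into $H$.
\item Otherwise $s_j(t)>2\bar s_j(t)$ on $I$. Since $s(t)-\bar s(t)\in W^\perp$,
\[
\tfrac12s_j(t)<\sum_{i\in B}T_{ij}(s_i(t)-\bar s_i(t))\lesssim\max\{s_i(t):T_{ij}\ne0\}.
\]
Let $l$ minimize $\hat x_l(t_-)$ subject to $T_{lj}\ne0$. By (\ref{order}), $s_j(t)\approx s_l(t)$. Put $j$ into the class of $l$.
\end{itemize}
This establishes (S1).

Let $T_{ij}\ne0$. If $i\in V$ and $j\in H$, then (S1) and (\ref{order}) at $t_-$ give $x_j(t)/x_i(t)\lesssim t_-/t$. If $i\in H$ and $j\in V$, then (S1) and (\ref{order}) at $t_+$ give $x_j(t)/x_i(t)\lesssim t/t_+$. For $g\in W$, let $g^V\in W$ agree with $g$ on $V\setminus B$ and vanish on $H\setminus B$. For $i\in B$,
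\[
(g-g^V)_i=-\sum_{j\in H\setminus B}T_{ij}g_j,\qquad g_i^V=-\sum_{j\in V\setminus B}T_{ij}g_j .
\]
Use the first formula for $i\in V$ and the second for $i\in H$. Since $|T_{ij}|\le\cb_A$, they give (S2) for $W$. The complement of $B$ is a basis for a matrix with kernel $W^\perp$, and its tableau has the nonbasic entries $-T_{ij}$, transposed. So the second form of (\ref{order}) gives (S2) for $W^\perp$ in the same way.
\end{proof}

The last lemma needs no condition number, and $\Gamma\ge n\rho$ is again arbitrary.

\begin{lemma}\label{inertia}
If there is a cut of size $Q$, there is a break set with $\cO(Q)$ points.
\end{lemma}
\begin{proof}
On each piece of $i$, choose $\tilde x_i(t)\approx x_i(t)$ as follows. If $x_i$ is steady, let $\tilde x_i$ be constant and put $i\in H$. Otherwise let $\tilde x_i$ be proportional to $t$ and put $i\in V$. Let $\nu(t)$ be the number of positive eigenvalues of the quadratic form
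\[
\varphi_t(g)=\|g\|_{\tilde x(t),V}^2-\|g\|_{\tilde x(t),H}^2\qquad\hbox{on }W .
\]
Let $t'<t$, and suppose that $l$ indices are in different pieces at $t$ and $t'$. Then $\varphi_{t'}\ge\varphi_t$ on a subspace of codimension at most $l$, so $\nu(t')\ge\nu(t)-l$. As $t$ decreases, the total decrease of $\nu$ is therefore at most $Q$. Since $0\le\nu\le n$, it has at most $n+2Q$ discontinuities. Let $\cE$ consist of these, the analogous points for $(W^\perp,s)$, and the positive endpoints of all pieces.

Let $[t_-,t_+]$ avoid $\cE$. Then $H$ and $V$ are fixed there, and (S1) holds. The two semidefinite forms in $\varphi_t$ have a positive definite sum, so $W$ has a basis that is orthogonal for both. One basis serves for all $t$ in the interval, since the first form is proportional to $t^{-2}$ and the second is constant. On each basis vector $\varphi_t$ is nonincreasing in $t$, and $\nu$ is constant. So the set of basis vectors on which $\varphi_t>0$ is fixed. Let $g^V$ be the component of $g$ along these vectors. Then $\varphi_{t_-}(g-g^V)\le0\le\varphi_{t_+}(g^V)$, which reads
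\[
\|g-g^V\|_{\tilde x(t),V}\le\frac{t_-}t\|g-g^V\|_{\tilde x(t),H},\qquad
\|g^V\|_{\tilde x(t),H}\le\frac t{t_+}\|g^V\|_{\tilde x(t),V}.
\]
By orthogonality, replacing $g-g^V$ and $g^V$ by $g$ does not decrease the right sides. This is (S2) for $W$, and $W^\perp$ is treated alike.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
Let the initial point satisfy (\ref{init}). Let $D$ be any positive diagonal matrix, let $p$ be the number of distinct entries of $D^{-1}x^0$, and put
\[
q=r+p,\qquad J=n+qr,\qquad \lambda=\ln(n\rho\cb_{AD}).
\]
For every $\epsilon>0$, Algorithm \ref{alg1} stops in
\begin{equation}\label{bound}
\cO\left(\sqrt{n\,(\rho+\min\{L,q\lambda\})\,\min\{L,J\lambda\}}+J\ln\Bigl(1+\frac L{J\lambda}\Bigr)\right)
\end{equation}
iterations. In particular, if $\rho$ is regarded as a constant, as in \cite{yy}, this number is
\begin{itemize}
\item[(a)] $\cO(n^{3/2}r^{1/2}\ln(n\cb_A^*L))$ for every such initial point;
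\item[(b)] $\cO((n\sqrt r+\sqrt n\,r^{3/2})\ln(n\cb_{AD}L))$ if $x^0$ is a multiple of $D\e$.
\end{itemize}
Algorithm \ref{alg2} satisfies (\ref{bound}) without its second term. For $\epsilon=0$, it returns an exact optimal solution within the bounds (a) and (b) with $L$ deleted.
\end{theorem}
\begin{proof}
Replace $(A,c,x,s)$ by $(AD,Dc,D^{-1}x,Ds)$. Lemmas \ref{bands} and \ref{rank} give a cut of size $\cO(nq)$ and a break set with $\cO(J)$ points. As $J\le2nq$, Lemma \ref{count} gives (\ref{bound}) and its counterpart for Algorithm \ref{alg2}. For $\epsilon=0$, that algorithm can stop only with $\sigma_k=1$, hence at an optimal point. For (a), take $D$ with $\cb_{AD}\le2\cb_A^*$ and use $q\le2n$ and $J\le3nr$. For (b), use $p=1$.
\end{proof}

\begin{remark}
For constant $\rho$ and $p=1$, (\ref{bound}) is $\cO(\sqrt nL)$ up to $L=q\lambda$. It grows like $\sqrt L$ up to $L=J\lambda$, and like $\ln L$ afterwards. With $D$ from (F3), $x^0=\zeta D\e$, $s^0=\zeta D^{-1}\e$, and $\zeta$ large enough for (\ref{init}), part (b) holds with $\cb_A^*$. The bound for exact termination does not depend on $\zeta$.
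\end{remark}

The same lemmas give an instance-wise bound. Suppose that both problems in (\ref{LP}) are strictly feasible. For $g\ge0$, let $f_i(g)$ be the largest value of $x_i$ over feasible $x$ with $c^\T x\le c^\T x^*+g$. This function is nonnegative, nondecreasing, and concave. The number $\SLC_\eta(i)$ is the least number of pieces of a continuous piecewise linear function between $\eta f_i$ and $f_i$. By \cite[Lemma 1.2]{adlnv}, restated in \cite[Lemma 1.4]{dknov26}, the central path point with parameter $\mu$ satisfies
\begin{equation}\label{mcp}
f_i(n\mu)/(2n)\le x_i\le f_i(n\mu).
\end{equation}

\begin{theorem}\label{inst}
(a) Let $\rho$ be a constant and $\Gamma\ge n\rho$. If the path has a cut of size $Q$, then Algorithm \ref{alg1} stops in $\cO(Q\ln(\Gamma L))$ iterations, and Algorithm \ref{alg2} with $\epsilon=0$ finds an optimal solution in $\cO(Q\ln\Gamma)$ iterations.

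(b) From any feasible point in $\cN(\theta)$, Algorithm \ref{alg2} with $\epsilon=0$ finds an optimal solution in
\[
\cO\Bigl(\min_{0<\eta\le1}\ln(n/\eta)\sum_{i=1}^n\SLC_\eta(i)\Bigr)
\]
iterations. Algorithm \ref{alg1} obeys this bound with $\ln(nL/\eta)$ in place of $\ln(n/\eta)$.
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas \ref{inertia} and \ref{count}, since $Q\ge n$.

In (b), feasibility gives $(x^*)^\T s^0+(s^*)^\T x^0=n\mu_0$, so (\ref{init}) holds with $\rho=2n$. The path is a part of the central path. Take $\Gamma=2n^2/\eta$. Consider one linear piece of a function between $\eta f_i$ and $f_i$, restricted to $[0,n\mu_0]$. The chord $\alpha+\beta g$ of $f_i$ over this interval lies above the piece and below $f_i$, and $\alpha,\beta\ge0$. By (\ref{mcp}), $x_i\approx\alpha+\beta n\mu$ there. So $x_i$ is steady where $\alpha\ge\beta n\mu$, and $s_i$ is steady on the rest. This gives a cut of size $2\sum_i\SLC_\eta(i)$. Apply Lemma \ref{inertia} and the feasible case of Lemma \ref{count}.
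\end{proof}

\begin{corollary}
If both problems in (\ref{LP}) are strictly feasible, their central path $(x_\mu,s_\mu)$ satisfies
\[
\int_0^\infty\Bigl\|\mu\,\frac{dx_\mu}{d\mu}\circ\frac{ds_\mu}{d\mu}\Bigr\|^{1/2}\frac{d\mu}\mu
=\cO\bigl((n\sqrt r+\sqrt n\,r^{3/2})\ln(n\cb_A^*)\bigr).
\]
\end{corollary}
\begin{proof}
Choose $D$ with $\cb_{AD}\le2\cb_A^*$, and start from $(\zeta D\e,0,\zeta D^{-1}\e)$. For large $\zeta$ we have $\rho=p=1$. Use the cut and break set of Theorem \ref{main}. By (\ref{uv}) and Lemma \ref{far}(i), $\|u\circ v\|^{1/2}$ is at most $1+\delta$ everywhere, and at most $2e^{-d(t)/4}$ where $d(t)>R$. The latter region contributes $\cO(J)$ to $\int_0^1\|u\circ v\|^{1/2}dt/t$. By (\ref{near}) with $L=\infty$, the whole integral obeys the stated bound, uniformly in $\zeta$.

Fix $\mu=t\zeta^2$ and let $\zeta\to\infty$. The residuals $tr_b^0$ and $tr_c^0$ tend to zero. By the implicit function theorem the path point tends to $(x_\mu,s_\mu)$, and by (\ref{first}), $u\circ v$ tends to $\mu\,(dx_\mu/d\mu)\circ(ds_\mu/d\mu)$. Fatou's lemma completes the proof.
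\end{proof}

\begin{remark}
For $r=1$, Theorem \ref{main}(b) is tight up to its logarithmic factor. Take $A=\e^\T$, $b=1$, $c_i=M^{-i}$ for $i<n$, $c_n=0$, and $x^0=s^0=\e$, with $M$ large. Then $\rho=1$ and $\cb_A=\sqrt n$. A predictor point in $\cF(t)$ satisfying (\ref{adm}) has $1\le\e^\T x\le n$, $s=(1-t)c+s_n\e$, and $0.4t\le x_is_i\le2t$. Hence $s_n\le2nt$. At $t=M^{-l}$, $1\le l\le n$, it follows that $x_l\ge1/(8n)$ and $x_i\le4/M$ for $i<l$. For large $M$, the vectors $x$ belonging to four consecutive values of $l$ are therefore linearly independent. But one predictor arc or line lies in a subspace of dimension at most three. So both algorithms need at least $n/3$ iterations when $\epsilon\le M^{-n}$.
\end{remark}

\section{Conclusions}

The iteration count of the arc-search algorithm of Yang and Yamashita grows only logarithmically in $L$, apart from a term determined by the constraint matrix and the quality of the starting point. A rounded predictor makes the algorithm exact and removes $L$. Like \cite{yy}, we assume that an optimal solution exists and that the starting point dominates it up to the factor $\rho$. We do not know whether the powers of $r$ in Theorem \ref{main} are the best possible.

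\end{document}
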